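\documentclass{article}

\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\ted}{\operatorname{ted}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf A Short Construction of ReLU Generative Networks for Trees\\ within a Given Tree Edit Distance}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\begin{abstract}
Let $T$ be a rooted, ordered, vertex-labeled tree with $n+1$ vertices.
A theorem of Ghafoor and Akutsu states that one ReLU network of constant depth and size $\mathcal{O}(n^3)$ generates all trees within tree edit distance $d$ of $T$.
Their proof simulates deletions, substitutions and insertions on the Euler string of $T$ by three separate networks.
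We give a short, self-contained proof in which the three operations are treated as one.
Vertices are drawn as intervals of a line, and every edit writes a label, possibly blank, on one interval.
The network applies $d$ such writes, discards conflicting intervals, and sorts the remaining endpoints.
It is described by four equations and has ten hidden layers.
Its size is $\mathcal{O}((n+d)^2)$ for every alphabet, and drops to $\mathcal{O}(d(n+d))$ when redundant nodes are removed.
The proof also covers insertions below newly inserted vertices, which the original construction leaves out.
\end{abstract}
\noindent
{\bf Keywords:} ReLU network; exact generation; tree edit distance; Euler string; nested intervals

\section{Introduction}
A generative network turns a random input into an object such as a string, a tree or a graph.
When the objects must satisfy a combinatorial constraint, one can ask for a network whose possible outputs are exactly the admissible objects, and then ask how large and how deep it has to be.
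For Boolean circuits, questions of this kind were studied by Beyersdorff et al.~\cite{BDK2013}.
For ReLU networks, Kumano and Akutsu~\cite{KA2022} studied the representation of random forests, and Ghafoor and Akutsu constructed generators of constant depth for the strings~\cite{GA2024}, trees~\cite{GA2025} and graphs~\cite{GA2026} within a given edit distance of a fixed one.

Tree edit distance goes back to Selkow~\cite{S1977} and, in the form used here, to Tai~\cite{T1979}, who characterized it by mappings that preserve ancestry and left-to-right order.
Klein~\cite{K1998} used Euler strings to compute it, and recent algorithms such as that of Das et al.~\cite{DGH2022} work with the equivalent strings of labeled parentheses.

The main theorem of Ghafoor and Akutsu~\cite[Theorem~4]{GA2025} gives a generator of size $\mathcal{O}(n^3)$ and constant depth for a tree with $n$ edges.
Their proof, the only one known to us, passes the Euler string through a deletion network, a substitution network and an insertion network.
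Editing a string shifts its entries, so each network has to find out afresh which entries belong to the same vertex.
The insertion network must also locate children and repair invalid requests, for which it uses nine rules.
Altogether the construction takes nearly eighty equations, and its implementation has 108 hidden layers.
As its authors point out, it does not insert vertices as children of newly inserted vertices.

In this paper, we prove the theorem without editing any string.
Each vertex of the given tree receives a fixed interval of the line, with room left between the endpoints.
An edit then changes one interval and moves no other.
The two ends of a vertex are stored together and never have to be matched, and the only validity condition is that two intervals be disjoint or nested.
The Euler string is produced once, at the end, by sorting.
The resulting network has the same input and output layers as that of~\cite{GA2025}, generates the whole neighborhood of the tree, and is smaller.

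The ingredients are classical.
Representing vertices by intervals is the parenthesis theorem for depth-first search~\cite{CLRS2009}, and reserving numbers for later insertions is familiar from XML indexing~\cite{LM2001}.
Our Lemma~\ref{lem:ball} is a geometric form of Tai's characterization.
Sorting by counting comparisons appears in Muller and Preparata~\cite{MP1975}, and is used for a subtask in~\cite{GA2025}.
Comparisons and conjunctions are simulated by ReLU nodes in the standard way, as in~\cite{KA2022,GA2024,GA2026}.
Our contribution is to combine these so that the three editing networks become unnecessary.
No result of the cited works is assumed in the proofs.

Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:int} describes the trees close to a given tree in terms of intervals.
Section~\ref{sec:TE} states the theorems and compares them with the original statement, and Section~\ref{sec:concl} concludes.
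The network and its verification are given in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}
All trees are rooted and ordered, and their vertices have labels from $\Sigma=\{1,\ldots,m\}$.
There are three edit operations.
A \emph{substitution} relabels a vertex.
A \emph{deletion} removes a vertex and puts its children, in order, in its place among the children of its parent.
An \emph{insertion} is the inverse of a deletion, so the new vertex adopts a possibly empty run of consecutive children of its parent.
As in~\cite{GA2025}, the root and its label are fixed, and only non-root vertices are edited.
The \emph{tree edit distance} $\ted(T,U)$ is the least number of operations that turn $T$ into $U$.

Traverse a tree $T$ with $n$ edges by depth-first search, visiting children from left to right.
Write $c$ on entering a non-root vertex with label $c$, and $c+m$ on finally leaving it.
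The $2n$ symbols written form the \emph{Euler string} $E(T)$, which determines $T$.

A \emph{ReLU network} is a layered feedforward network in which each hidden node applies $\relu(u)=\max(u,0)$ to an affine function of the preceding layer, and each output is an affine function of the last hidden layer.
Its \emph{size} is its number of nodes.
As in~\cite{GA2025}, a network is built for a given tree $T$, so its weights and biases may depend on $T$.
We write $\one[P]$ for the truth value, $0$ or $1$, of a statement $P$.

\section{Identification of Similar Trees by Intervals}\label{sec:int}
The problem to be solved is the following.\smallskip\\
{\bf Input:} A tree $T$ with $n$ edges and an integer $d\ge 0$.\\
{\bf Output:} A ReLU network that generates exactly the strings $E(U)$ with $\ted(T,U)\le d$.\smallskip

We first describe these trees $U$ without reference to networks.
An \emph{interval} is a closed real interval $[a,b]$ with $a<b$.
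Two pairs of numbers $(a,b)$ and $(a',b')$ \emph{conflict} if none of the four conditions
\begin{equation}\label{eq:conflict}
b<a',\qquad b'<a,\qquad (a<a' \text{ and } b'<b),\qquad (a'<a \text{ and } b<b')
\end{equation}
holds.
Thus two intervals conflict unless they are disjoint or one lies in the interior of the other.
A \emph{diagram} is a finite set of intervals, each labeled from $\Sigma$, no two of which conflict.
In particular, all endpoints in a diagram are distinct.

A diagram $F$ defines a tree $\tau(F)$, whose root is the whole line and whose other vertices are the intervals of $F$.
The vertices properly containing an interval of $F$ form a chain, and the smallest of them is its parent.
Siblings are disjoint, and are ordered from left to right.

\begin{proposition}\label{pro:diagram}
Let $F$ be a diagram.
\begin{enumerate}
\item[(i)] Put $c$ at the left endpoint and $c+m$ at the right endpoint of each interval with label $c$. Read from left to right, these symbols form $E(\tau(F))$.
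\item[(ii)] Passing to another diagram by relabeling, removing or adding one interval performs one edit operation on $\tau(F)$. Every edit operation on $\tau(F)$ arises in this way.
\end{enumerate}
\end{proposition}
\begin{proof}
A scan of an interval meets its left endpoint, then scans its children in order, and then meets its right endpoint.
This is depth-first search, which proves (i).

Relabeling an interval is a substitution.
When an interval $I$ is removed, its children pass to its parent, and they take the place of $I$ in the sibling order because they lie inside $I$.
This is the deletion of $I$, and hence adding an interval is an insertion.
It remains to realize an arbitrary insertion, say of a child of $J$ that adopts the consecutive children $I_1,\ldots,I_s$ of $J$.
Take the smallest interval containing $I_1,\ldots,I_s$.
If $s=0$, take instead an interior point of $J$, outside the children of $J$, at the required place in their order.
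Extend this set slightly on both sides, without reaching any further endpoint of $F$.
The resulting interval lies in the interior of $J$ and of its ancestors, has $I_1,\ldots,I_s$ and their descendants in its interior, and is disjoint from the other intervals.
Adding it with the required label performs the insertion.
\end{proof}

Put $K=2d+1$.
To each non-root vertex of $T$, whose two symbols have positions $\ell<\ell'$ in $E(T)$, assign the interval $[K\ell,K\ell']$ with the label of that vertex.
Each of these intervals has those of its descendants in its interior, and the intervals of siblings are disjoint and in order.
So they form a diagram $F_T$ with $\tau(F_T)=T$.

For a diagram $F$ and an interval $I$, let $F(I)$ be the label of $I$ in $F$, with $F(I)=0$ if $I$ is absent.
The set of intervals at which $F$ differs from $F_T$ is
\[
D(F)=\{I : F(I)\ne F_T(I)\}.
\]

\begin{lemma}\label{lem:ball}
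A tree $U$ satisfies $\ted(T,U)\le d$ if and only if $U=\tau(F)$ for some diagram $F$ with $|D(F)|\le d$.
Moreover, $F$ can be chosen so that its endpoints are positive integers less than $(2n+1)K$.
\end{lemma}
\begin{proof}
Given $F$, start from $F_T$, remove the intervals absent from $F$, correct the labels that differ, and then add the missing intervals.
This takes $|D(F)|$ steps.
Each intermediate set of intervals is contained in that of $F_T$ or that of $F$, and so is a diagram.
By Proposition~\ref{pro:diagram}(ii), $\ted(T,\tau(F))\le |D(F)|$.

Conversely, use Proposition~\ref{pro:diagram}(ii) to carry out on $F_T$ a sequence of at most $d$ operations leading to $U$.
Each affects one interval, so the final diagram $F$ has $\tau(F)=U$ and $|D(F)|\le d$.
The endpoints $K,2K,\ldots,2nK$ of $F_T$ cut the line into $2n+1$ open gaps.
Each gap contains $2d$ positive integers less than $(2n+1)K$, and at most $2d$ endpoints of $F$, since these must belong to intervals of $D(F)$.
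Within each gap, move these endpoints to distinct such integers, keeping their order.
The order of all endpoints is preserved, so we still have a diagram with tree $U$.
An interval that moves is absent from $F_T$ both before and after the move, so $|D(F)|$ is unchanged.
\end{proof}

Example~\ref{ex:diagram} illustrates the lemma on the running example of~\cite{GA2025}.

\begin{example}\label{ex:diagram}
Let $m=5$, $d=3$ and $E(T)=3,2,7,2,4,9,7,4,9,8$.
Then $K=7$ and, with labels written as subscripts,
\[
F_T=\{[7,70]_3,\ [14,21]_2,\ [28,49]_2,\ [35,42]_4,\ [56,63]_4\}.
\]
Remove $[28,49]$, and add $[29,65]_5$ and $[30,64]_1$.
The new diagram $F$ has $|D(F)|=3$, and its tree has the Euler string $3,2,7,5,1,4,9,4,9,6,10,8$.
The second inserted vertex is a child of the first.
\end{example}

\section{TE$_d$-generative ReLU}\label{sec:TE}
We use the input and output format of~\cite{GA2025}.
Fix a padding symbol $B>2m$ and a small step $\Delta>0$; any $\Delta<1/\max(n,m,d,2)$ will do.
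A \emph{TE$_d$-generative ReLU} network for $T$ has $7d$ inputs $x_1,\ldots,x_{7d}$, each an integer multiple of $\Delta$ in $[0,1)$, and $2n+2d$ outputs $y_1,\ldots,y_{2n+2d}$.
As $x$ ranges over all inputs, the strings obtained by trimming the $B$s from the ends of $y$ must form exactly the set
\[
\{E(U):\ted(T,U)\le d\}.
\]
One tree operation edits two symbols of the Euler string, which is why the same bound is written as $2d$ in the definition in~\cite{GA2025}.

Our network reads $x$ as $d$ instructions $(a,b,c)$, each meaning ``write $c$ on the interval $[a,b]$''.
For instance, $(28,49,0)$, $(29,65,5)$, $(30,64,1)$ produce the diagram $F$ of Example~\ref{ex:diagram}.
It then discards conflicting intervals and reads off the Euler string by Proposition~\ref{pro:diagram}(i).

\begin{theorem}\label{thm:main}
Every tree $T$ with $n+1$ vertices and labels from $\Sigma$ has, for every integer $d\ge0$, a TE$_d$-generative ReLU network with ten hidden layers and $\mathcal{O}((n+d)^2)$ nodes and nonzero weights.
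The implied constant is absolute.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~4 of~\cite{GA2025}, which asserts size $\mathcal{O}(n^3)$ and constant depth.
That bound suppresses the dependence on $d$: there are $7d$ input nodes, and the substitution stage in~\cite{GA2025} is counted as $\mathcal{O}(dn^2)$, so the count there is for $d=\mathcal{O}(n)$.
In this range our bound is $\mathcal{O}(n^2)$, and it remains $\mathcal{O}(n^3)$ up to $d=\mathcal{O}(n^{3/2})$.
The step $\Delta$ is left in~\cite{GA2025} as a small constant that fixes the number of decimal places.
For $n\ge\max(d,2)$ our condition on it reads $\Delta<1/\max(n,m)$, which the input conversion of~\cite{GA2025} also needs in order to reach every vertex and every label.

Removing redundant nodes gives a sharper bound, which is not needed for the original theorem.

\begin{theorem}\label{thm:small}
For $d\ge1$, the network of Theorem~\ref{thm:main} can be reduced to size $\mathcal{O}(d(n+d))$ without changing its depth or its outputs.
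\end{theorem}

Both theorems are proved in Appendix~\ref{sec:app}, where Example~\ref{ex:net} traces the network on two inputs.

\section{Conclusion}\label{sec:concl}
When trees are drawn as diagrams, being within edit distance $d$ of $T$ means differing from one fixed diagram in at most $d$ intervals.
Generating these trees therefore requires only overwriting, a pairwise test and a sort.
Nested insertions need no separate treatment, which settles the extension proposed in the conclusion of~\cite{GA2025}.
For fixed $d$ the size is linear in $n$, as is the output layer itself.
These results concern the set of outputs only.
We make no claim about their distribution under random inputs, and it would be interesting to know how large a network must be to sample the same set nearly uniformly.

\section{Appendix}\label{sec:app}
\subsection*{Proofs and Examples}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
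Put $N=n+d$.
Steps 1--3 define the map $x\mapsto y$, Step~4 determines its range, and Step~5 realizes it by a ReLU network.

\medskip\noindent
Step 1. List $N$ triples $(a_i,b_i,c_i)$.
The first $n$ triples, called \emph{old}, are constants: they list the intervals $[a_i,b_i]$ of $F_T$ with their labels $c_i$.
The last $d$ triples, called \emph{new}, are read from the input.
With $G=\lceil 1/\Delta\rceil$, each $x_j/\Delta$ ranges over the digits $0,\ldots,G-1$.
Split these digits into $d$ blocks of seven, and let a block $z_1,\ldots,z_7$ give the triple
\[
(z_1+Gz_2+G^2z_3,\ \ z_4+Gz_5+G^2z_6,\ \ z_7).
\]
All entries are non-negative integers and affine functions of $x$.
Since $G>\max(n,m,d,2)$, we have $(2n+1)K\le(2G-1)^2\le G^3$.
Hence any $d$ integer triples with $0\le a,b<(2n+1)K$ and $0\le c\le m$ are the new triples of some input.

\medskip\noindent
Step 2. Overwrite, and discard conflicts.
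For $1\le i\le N$, set
\begin{align}
p_i&=\one\big[\,a_i<b_i,\ \ 1\le c_i\le m,\ \text{ and no } j>i \text{ has } (a_j,b_j)=(a_i,b_i)\,\big],\label{eq:p}\\
q_i&=\one\big[\,p_i=1,\ \text{ and no } j<i \text{ with } p_j=1 \text{ has } (a_j,b_j) \text{ in conflict with } (a_i,b_i)\,\big].\label{eq:q}
\end{align}
The triples with $q_i=1$ are intervals labeled from $\Sigma$.
No two of them conflict, by Eq.~(\ref{eq:q}) for the later of the two.
They therefore list a diagram $F_x$, without repetition.

\medskip\noindent
Step 3. Sort the endpoints.
Number the endpoints $e_h$ and their symbols $s_h$ by putting $(e_i,s_i)=(a_i,c_i)$ and $(e_{N+i},s_{N+i})=(b_i,c_i+m)$, and let $q_{N+i}=q_i$.
For $1\le h,k\le 2N$, set
\begin{align}
r_h&=\sum_{g=1}^{2N}\one[\,q_g=1 \text{ and } e_g\le e_h\,],\label{eq:r}\\
y_k&=B-\sum_{h=1}^{2N}\relu\big(B\cdot\one[\,q_h=1 \text{ and } r_h=k\,]-s_h\big).\label{eq:y}
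\end{align}
The $e_h$ with $q_h=1$ are the distinct endpoints of $F_x$, and $r_h$ numbers them $1,\ldots,2|F_x|$ from left to right.
A summand in Eq.~(\ref{eq:y}) is $0$ when its indicator is $0$, since $s_h\ge0$.
Otherwise it is $B-s_h$, since then $s_h\le 2m<B$.
So $y_k$ is the symbol at the $k$-th endpoint of $F_x$ if there is one, and $B$ if there is not.
By Proposition~\ref{pro:diagram}(i), $y$ is $E(\tau(F_x))$ followed by $B$s.

\medskip\noindent
Step 4. Determine the generated trees.
Let $x$ be any input.
An old triple whose interval occurs in no new triple has $p_i=1$.
It also has $q_i=1$, because all earlier triples are old and $F_T$ has no conflicts.
Thus $F_x$ can differ from $F_T$ only at the intervals of the $d$ new triples, and $\ted(T,\tau(F_x))\le d$ by Lemma~\ref{lem:ball}.

Conversely, let $\ted(T,U)\le d$, and take the diagram $F$ with integer endpoints given by Lemma~\ref{lem:ball}.
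By Step~1, there is an input whose new triples are $(a,b,F([a,b]))$, once for each $[a,b]\in D(F)$, followed by $d-|D(F)|$ copies of $(0,0,0)$.
For this input, $p_i=1$ holds exactly for the old triples whose interval is outside $D(F)$ and for the new triples with $c_i\ne0$.
These list $F$ without repetition.
No two of them conflict, so $q_i=p_i$ for all $i\le N$.
Hence $F_x=F$, and the network generates $U$.

\medskip\noindent
Step 5. Realize Eqs.~(\ref{eq:p})--(\ref{eq:y}) by ReLU nodes.
For integers $u,v$ and bits $w_1,\ldots,w_t$,
\[
\one[u\ge v]=\relu(u-v+1)-\relu(u-v),\qquad
w_1\wedge\cdots\wedge w_t=\relu(w_1+\cdots+w_t-t+1).
\]
Negation $w\mapsto1-w$ is affine, and affine maps are absorbed into the next layer.
So a weak or strict comparison of integers, or a conjunction of bits and negated bits, takes one layer and at most two nodes.
Every value needed later is non-negative, and is copied forward by $\relu(u)=u$.
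Apart from these copies, the hidden layers compute the following.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|}
\hline
Layer & Values\\ \hline\hline
1 & $a_i,b_i,c_i$, and the comparisons $e_g\le e_h$, $c_i\ge1$ and $c_i\le m$\\
2 & the conjunctions $\one[a_i=a_j \text{ and } b_i=b_j]$ and $\one[a_i<a_j \text{ and } b_j<b_i]$\\
3 & the conjunctions $p_i$\\
4 & for $j<i$, the conjunction of $p_j$ and the negations of conditions (\ref{eq:conflict}) for triples $i,j$\\
5 & the conjunctions $q_i$\\
6 & the conjunctions $\one[q_g=1 \text{ and } e_g\le e_h]$\\
7 & the sums $r_h$\\
8 & the comparisons $r_h\ge k$ and $r_h\le k$\\
9 & the conjunctions $\one[q_h=1 \text{ and } r_h=k]$\\
10 & the summands of Eq.~(\ref{eq:y})\\ \hline
\end{tabular}
\end{center}
Each $y_k$ is an affine function of layer 10.
Every value has at most two indices, each at most $2N$, so there are $\mathcal{O}(N^2)$ nodes.
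The $\mathcal{O}(N)$ nodes computing $p_i,q_i,r_h,y_k$ have $\mathcal{O}(N)$ incoming weights each, and all other nodes have $\mathcal{O}(1)$.
So there are also $\mathcal{O}(N^2)$ nonzero weights.
\end{proof}

\begin{example}\label{ex:net}
Take $T$, $m$ and $d$ from Example~\ref{ex:diagram}, with the old triples in the order listed there, and let $\Delta=0.01$.
The input blocks
\[
(0.28,0,0,0.49,0,0,0),\qquad (0.29,0,0,0.65,0,0,0.05),\qquad (0.30,0,0,0.64,0,0,0.01)
\]
give the new triples $(28,49,0)$, $(29,65,5)$ and $(30,64,1)$.
The first of them erases the third old triple, and we get
\[
p=q=(1,1,0,1,1,0,1,1),\qquad y=3,2,7,5,1,4,9,4,9,6,10,8,B,B,B,B.
\]
If $x_7$ is changed to $0.03$, then $[28,49]$ receives the label $3$ instead of being erased.
The other two new intervals conflict with it and are discarded, which gives
\[
q=(1,1,0,1,1,1,0,0),\qquad y=3,2,7,3,4,9,8,4,9,8,B,B,B,B,B,B.
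\]
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
In layers 1, 2 and 4, every value indexed by two old triples or their endpoints is a constant.
In layer 6, such a value is either identically $0$ or identically $q_g$.
None of these needs a node of its own.
Only $\mathcal{O}(dN)$ pairs involve a new triple, so layers 1--7 need $\mathcal{O}(dN)$ nodes.

Let $e_h=K\ell$ be an old endpoint.
Exactly $\ell$ endpoints of $F_T$, and exactly $r_h$ endpoints of $F_x$, are at most $e_h$.
Since $|D(F_x)|\le d$ by Step~4, we have $|r_h-\ell|\le 2d$.
(A similar bound on shifts is used in~\cite{GA2025}.)
The summands of Eq.~(\ref{eq:y}) for this $h$ and $|k-\ell|>2d$ therefore always vanish, and their nodes in layers 8--10 can be removed.
What remains is at most $4d+1$ values of $k$ for each of the $2n$ old endpoints, and $2N$ values for each of the $2d$ new ones.
This is again $\mathcal{O}(dN)$ nodes.
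\end{proof}

\end{document}
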